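# On the Exact Convergence Rate of Parallel Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## 1 Composite Problem

Block coordinate descent (BCD) is designed for problems of the form

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad f(x):=f_0(x)+\sum_{i=1}^G f_i(x_i),\tag{1}$$

where $x$ is split into $G\ge2$ blocks $x_i\in\mathbb R^{p_i}$. The standard example is the group lasso [Yuan and Lin, 2006], in which $f_0$ is a regression loss and $f_i(x_i)=\lambda\|x_i\|$. All norms are Euclidean.

Throughout, $f_0:\mathbb R^p\to\mathbb R$ is continuously differentiable, the $f_i$ take values in $(-\infty,\infty]$, and $f$ is convex with compact level sets. We fix $x^0$ with $f(x^0)<\infty$ and write $K:=\{x:f(x)\le f(x^0)\}$, $f^\star:=\min f$ and $[G]:=\{1,\dots,G\}$. For $x\in K$ and $S\subseteq[G]$, define the gaps

$$\Delta_S(x):=f(x)-\min\{f(z):z_i=x_i\text{ for all }i\notin S\},\qquad \gamma_i(x):=\Delta_{\{i\}}(x).$$

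The minimum is attained in $K$, and $\Delta_S(x)$ increases with $S$.

## 2 Parallel Block Coordinate Descent

In this section, we determine for which weights, and how fast, the parallel BCD method of Yang [2023, Appendix D] converges. Let $y_i^k$ be any minimizer of $f$ over block $i$, with the other blocks held at $x^k$. The method sets

$$x_i^{k+1}=(1-\alpha_i^k)x_i^k+\alpha_i^ky_i^k,\qquad \alpha_i^k\ge0,\quad\sum_{i=1}^G\alpha_i^k\le1.\tag{2}$$

The weights may be chosen adaptively. If each $\alpha^k$ is a standard basis vector, (2) is sequential BCD in an arbitrary order.

Let $x^{k,i}$ be $x^k$ with block $i$ replaced by $y_i^k$. Since $x^{k+1}$ is a convex combination of $x^k$ and the $x^{k,i}$, Yang's convexity argument gives

$$\delta_k:=f(x^k)-f(x^{k+1})\ge\sum_{i=1}^G\alpha_i^k\gamma_i(x^k).\tag{3}$$

In particular, all of these points lie in $K$.

Yang [2023, Theorem D.1] shows that cluster points are coordinate-wise minima if the weights sum to one and $\liminf_k\alpha_i^k>0$ for every $i$. That theorem gives no rate. Rates of order $1/k$ are known for constant weights [Park, 2020, Theorem 4.7], for two alternating blocks [Beck, 2015], and for essentially cyclic orders [Hong et al., 2017]. The bounds of Park and of Hong et al. deteriorate without limit as the weight shrinks or the period grows.

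For unrestricted orders, convergence is classical when $f$ is smooth and uniformly convex [Ortega and Rheinboldt, 1970]. A recent preprint [arXiv:2612.27491] characterizes when block residuals vanish for proximal-linearized updates without regular sweeps. We know of no earlier rate for general convex problems (1) that is uniform over all schedules.

We strengthen Yang's theorem in two ways. Section 2.1 replaces its condition on the weights by a necessary and sufficient one. Section 2.2 gives the main result, a rate that is uniform over all weights and has the best possible exponent for every $G$. Section 2.3 returns to the group lasso.

### 2.1 Convergence Criterion

The divergence condition below is the one Aharoni and Censor [1989] use for block-iterative projections.

**Theorem 2.1** (Convergence Criterion). *Let $S_\infty:=\{i:\sum_k\alpha_i^k=\infty\}$.*

*(i) We have $\Delta_{S_\infty}(x^k)\to0$. In particular, if $S_\infty=[G]$, then $f(x^k)\to f^\star$ and every cluster point is a global minimizer.*

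*(ii) For every weight sequence with $S_\infty\ne[G]$, there are a strongly convex quadratic $f$ and a point $x^0$ such that no cluster point is a coordinate-wise minimum.*

*Proof.* We begin with (i). Let $R$ be the diameter of $K$. On the product of the block projections of $K$, let $B$ bound $\|\nabla f_0\|$ and let $\omega$ be the modulus of continuity of $\nabla f_0$. We need two estimates.

The first is a uniform version of the regularity in Tseng [2001, Lemma 3.1]. Let $z$ attain the minimum in $\Delta_S(x)$, let $d=z-x$, and let $d^i$ be $d$ with all blocks but the $i$th set to zero. For $\tau\in(0,1]$,

$$\tau\Delta_S(x)-\sum_{i\in S}\gamma_i(x)\le\sum_{i\in S}\big[f(x+\tau d^i)-f(x)\big]-\big[f(x+\tau d)-f(x)\big].$$

On the right, the separable terms and the first-order terms of $f_0$ cancel. Hence

$$\Delta_S(x)\le\tau^{-1}\sum_{i\in S}\gamma_i(x)+(G+1)R\,\omega(\tau R).\tag{4}$$

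For the second, put $\beta_k:=\sum_{i\notin S}\alpha_i^k$ and let $z$ attain the minimum in $\Delta_S(x^{k+1})$. Obtain $\tilde x$ and $\tilde z$ from $x^{k+1}$ and $z$ by resetting the blocks outside $S$ to their values in $x^k$. This moves each point by at most $R\beta_k$. Convexity gives $f(\tilde x)\le f(x^k)$, so

$$\Delta_S(x^{k+1})\le f(\tilde x)-f(\tilde z)+2BR\beta_k\le\Delta_S(x^k)+2BR\beta_k.\tag{5}$$

Now take $S$ maximal under inclusion subject to $\liminf_k\Delta_S(x^k)=0$; the empty set has this property. There is $\eta>0$ such that, for all large $k$,

$$\Delta_S(x^k)\le\eta\quad\Longrightarrow\quad\gamma_i(x^k)\ge\eta\ \text{ for all }i\notin S.$$

Otherwise $\Delta_S$ and some $\gamma_i$ with $i\notin S$ would tend to zero along a common subsequence. By (4), so would $\Delta_{S\cup\{i\}}$, contradicting maximality.

Consider

$$\Phi_k:=\Delta_S(x^k)+\frac{2BR}{\eta}\Big(f(x^k)-\lim_jf(x^j)\Big).$$

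If $k$ is large and $\Phi_k\le\eta$, then $\delta_k\ge\eta\beta_k$ by (3), and so $\Phi_{k+1}\le\Phi_k$ by (5). Since $\liminf\Phi_k=0$, we conclude that $\Phi_k\to0$ and $\sum_k\beta_k<\infty$. Thus $S_\infty\subseteq S$, which proves (i).

For (ii), suppose $1\notin S_\infty$. Take scalar blocks, $f(x)=\frac12\|x\|^2-\frac12x_1x_2$ and $x^0=(1,\dots,1)$. Then $y_1^k=x_2^k/2$ and $y_2^k=x_1^k/2$, so the first two coordinates stay positive and $x_1^{k+1}\ge(1-\alpha_1^k)x_1^k$. Since $\sum_k\alpha_1^k<\infty$, we get $\liminf x_1^k>0$. The only coordinate-wise minimum is $0$. □

### 2.2 Convergence Rate

An *epoch* is a run of consecutive iterations, of any length, over which each block receives total weight at least $1$. We say that $x^k$ is *reached after $N$ epochs* if iterations $0,\dots,k-1$ can be split into $N$ epochs.

The rate is governed by the sequence

$$b_0=1,\qquad b_s=\frac{2^s}{1+b_{s-1}}\quad(s\ge1).$$

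We have $b_1=1$ and, for $s\ge2$,

$$b_s=2(1+b_{s-2})\,\frac{b_{s-1}}{1+b_{s-1}}.\tag{6}$$

By (6), $b_s/b_{s-1}$ lies in $[1,2]$ whenever $b_{s-1}/b_{s-2}$ does. This gives the first chain below. Substituting $b_{s-2}\le b_{s-1}\le1+2b_{s-2}$ into (6) gives the second:

$$b_{s-1}\le b_s\le2b_{s-1},\qquad 2b_{s-2}\le b_s\le1+2b_{s-2}.\tag{7}$$

Monotonicity and the definition also give $2^{(s-1)/2}\le b_s\le2^{(s+1)/2}$.

Call $(f,x^0)$ an *$(L,R)$-instance* if $f_0$ is convex with $L$-Lipschitz gradient, the $f_i$ are closed and convex, $K$ has diameter at most $R$, and $f(x^0)-f^\star\le LR^2$. The last condition can be arranged by increasing $L$, and it is automatic when $f=f_0$.

**Theorem 2.2** (Exact Rate of Parallel BCD). *Let $q:=b_{G-2}$. There are constants $c_G,C_G>0$, depending only on $G$, such that the following hold for all $L,R>0$ and $N\ge1$.*

*(i) For every $(L,R)$-instance and all weights, an iterate reached after $N$ epochs satisfies*

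$$f(x^k)-f^\star\le C_G\,LR^2\,N^{-1/q}.$$

*(ii) There are an $(L,R)$-instance, weights, and an iterate reached after $N$ epochs with*

$$f(x^k)-f^\star\ge c_G\,LR^2\,N^{-1/q}.$$

*Here $f=f_0$ can be taken strongly convex, so that block minimizers are unique, and every $\alpha^k$ can be taken to be a standard basis vector.*

Appendix A proves (i), and Appendix B proves (ii). The first few rates are as follows.

| $G$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Worst-case error | $N^{-1}$ | $N^{-1}$ | $N^{-1/2}$ | $N^{-3/8}$ | $N^{-11/48}$ | $N^{-59/352}$ |

The $1/N$ rate of cyclic BCD therefore holds uniformly over all schedules exactly when $G\le3$. In general, reaching accuracy $\varepsilon$ takes on the order of $(LR^2/\varepsilon)^q$ epochs in the worst case, with $q$ of order $2^{G/2}$.

The exponent is also sharp among weights that satisfy Yang's hypotheses. Take the instance in (ii) with $2N$ epochs, and replace $\alpha_i^k$ by $(1-\eta)\alpha_i^k+\eta/G$. For $\eta\le1/2$, two old epochs form a new one. Strong convexity makes $x^k$ continuous in $\eta$, so the lower bound persists, with a smaller constant, for small $\eta>0$.

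### 2.3 Group Lasso

**Corollary 2.3** (Group Lasso). *Let $f_0$ be the squared-error or logistic loss of a linear model, and let $f_i(x_i)=\lambda_i\|x_i\|+\mu_i\|x_i\|^2$ with $\lambda_i,\mu_i\ge0$ not both zero. If $\sum_k\alpha_i^k=\infty$ for every $i$, then the distance from $x^k$ to the solution set tends to zero. After $N$ epochs, $f(x^k)-f^\star=O(N^{-1/b_{G-2}})$, uniformly over the weights.*

*Proof.* Both losses are nonnegative and convex with Lipschitz gradient, and the penalty is coercive. Apply Theorems 2.1(i) and 2.2(i). □

We do not claim that the exponent is sharp for these particular losses. The instances in Theorem 2.2(ii) are general smooth functions whose block sizes grow with $N$.

## A Upper Bound Results

In this section, we prove Theorem 2.2(i). We bound how far the gradient can drift during an interval, by induction on the number of blocks that are nearly optimal somewhere in it. Induction on the number of participating operators is familiar from unrestricted products of projections [Amemiya and Ando, 1965, Güntürk and Thao, 2019]. As in Hong et al. [2017], we track gradients rather than iterates, which avoids assuming block strong convexity.

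In both appendices, $\lesssim$ hides constants that depend only on $G$. Replacing $f$ by $f(R\,\cdot)/(LR^2)$, we assume $L=R=1$.

### A.1 One-Step Inequalities

Write $g^k=\nabla f_0(x^k)$ and $g^{k,i}=\nabla f_0(x^{k,i})$. Smoothness and convexity give the standard bound

$$D(x,z):=f_0(x)-f_0(z)-\langle\nabla f_0(z),x-z\rangle\ge\tfrac12\|\nabla f_0(x)-\nabla f_0(z)\|^2.\tag{8}$$

For $z\in K$, put $\ell_i^z(\xi):=f_i(\xi)-f_i(z_i)+\langle\nabla_if_0(z),\xi-z_i\rangle$. Then

$$f(x)-f(z)=D(x,z)+\sum_i\ell_i^z(x_i),\tag{9}$$

and $\ell_i^z\ge0$ whenever block $i$ is optimal at $z$. Taking $z=x^{k,i}$ yields

$$\|g^k-g^{k,i}\|^2\le2\gamma_i(x^k).\tag{10}$$

Introduce an index $0$ with $x^{k,0}=x^k$, $\gamma_0=0$ and $\alpha_0^k=1-\sum_{i\ge1}\alpha_i^k$. Then $x^{k+1}=\sum_{i\ge0}\alpha_i^kx^{k,i}$, and convexity of the separable part gives

$$\sum_{i\ge0}\alpha_i^kD(x^{k,i},x^{k+1})=\sum_{i\ge0}\alpha_i^kf_0(x^{k,i})-f_0(x^{k+1})\le\delta_k-\sum_{i\ge0}\alpha_i^k\gamma_i(x^k).$$

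Together with (8) and (10), this implies

$$\|g^{k+1}-g^k\|^2\le2\sum_{i\ge0}\alpha_i^k\big(\|g^{k,i}-g^{k+1}\|^2+\|g^{k,i}-g^k\|^2\big)\le4\delta_k.\tag{11}$$

### A.2 Gaps and Gradient Oscillation

For an integer interval $I=[u,v]$ and $\delta>0$, define

$$\operatorname{osc}(I):=\max_{k,l\in I}\|g^k-g^l\|,\qquad A(I,\delta):=\{i\in[G]:\gamma_i(x^k)\le2\delta\text{ for some }k\in I\}.$$

The set $A(I,\delta)$ increases with $I$ and with $\delta$. We call $I$ a *$\delta$-interval* if $f(x^u)-f(x^v)\le\delta$ and $0<\delta\le1$.

**Lemma A.1** (Small Gap Limits Earlier Drift). *If $I=[u,v]$ is a $\delta$-interval and $A(I,\delta)\subseteq S$, then $\operatorname{osc}(I)\le4\sqrt{\delta+\Delta_S(x^v)}$.*

*Proof.* Let $\beta_k=\sum_{i\notin S}\alpha_i^k$. Blocks outside $S$ have $\gamma_i>2\delta$ on $I$, so (3) gives $\sum_{k=u}^{v-1}\beta_k\le1/2$.

Let $z$ attain the minimum in $\Delta_S(x^v)$, and set

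$$E:=\delta+\Delta_S(x^v),\qquad\Psi(x):=E-\sum_{i\notin S}\ell_i^z(x_i).$$

The function $\Psi$ is concave, does not depend on the blocks in $S$, and satisfies $\Psi(x^v)=E$. By (9), every $x$ with $f(x)\le f(x^u)$ satisfies $0\le D(x,z)\le\Psi(x)$.

In particular, $\Psi(x^{k,i})\ge0$ for $k\in I$, and concavity gives $\Psi(x^{k+1})\ge(1-\beta_k)\Psi(x^k)$. Hence, for $k\in I$,

$$E=\Psi(x^v)\ge\Psi(x^k)\prod_{j=k}^{v-1}(1-\beta_j)\ge\tfrac12D(x^k,z).$$

By (8), every $g^k$ with $k\in I$ lies within $2\sqrt E$ of $\nabla f_0(z)$. □

**Lemma A.2** (Small Drift Limits the Gap). *If $I=[u,v]$ is a $\delta$-interval and $S\subseteq A(I,\delta)$, then $\Delta_S(x^v)\le G\big(\operatorname{osc}(I)+5\sqrt\delta\big)$.*

*Proof.* Let $z$ attain the minimum in $\Delta_S(x^v)$, and put $h_i(\xi):=f_i(\xi)-f_i(z_i)+\langle g_i^v,\xi-z_i\rangle$. Convexity of $f_0$ gives $\Delta_S(x^v)\le\sum_{i\in S}h_i(x_i^v)$.

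Fix $i\in S$ and $k\in I$. Abbreviate $\gamma=\gamma_i(x^k)$ and $\ell=\ell_i^{x^{k,i}}$. Then

$$h_i(\xi)=\ell(\xi)-\ell(z_i)+\langle g_i^v-g_i^{k,i},\xi-z_i\rangle.$$

We have $\ell(z_i)\ge0$, $\ell(y_i^k)=0$ and, by (9), $\ell(x_i^k)\le\gamma$. Since $K$ has diameter at most $1$, (10) gives

$$h_i(y_i^k)\le\operatorname{osc}(I)+\sqrt{2\gamma},\qquad h_i(x_i^k)\le\operatorname{osc}(I)+\sqrt{2\gamma}+\gamma.$$

Let $H:=\operatorname{osc}(I)+4\sqrt\delta$. Because $i\in A(I,\delta)$, the second bound gives $h_i(x_i^{k_0})\le H$ for some $k_0\in I$. The first bound, convexity of $h_i$, and $\sqrt{2\gamma}\le\sqrt\delta+\gamma/(2\sqrt\delta)$ give

$$\big(h_i(x_i^{k+1})-H\big)_+\le\big(h_i(x_i^k)-H\big)_++\frac{\alpha_i^k\gamma_i(x^k)}{2\sqrt\delta}.$$

Summing from $k_0$ to $v-1$ and using (3), we obtain $h_i(x_i^v)\le H+\sqrt\delta/2$. □

### A.3 Induction on the Number of Blocks

Put $a_s:=1+b_s\ge2$.

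**Proposition A.3** (Drift Exponents). *Every $\delta$-interval $I$ satisfies the following.*

*$(\mathrm O_s)$ For $0\le s\le G$: if $|A(I,\delta)|\le s$, then $\operatorname{osc}(I)\lesssim\delta^{1/a_s}$.*

*$(\mathrm P_s)$ For $2\le s\le G$: if $S=A(I,\delta)$ has exactly $s$ elements, then $\min_{k\in I}\Delta_S(x^k)\lesssim\delta^{1/a_{s-2}}$.*

*Proof.* Lemma A.1 with $S=\emptyset$ gives $(\mathrm O_0)$. For $(\mathrm O_1)$, suppose $A(I,\delta)=\{i\}$, and let $k$ be the last index in $I$ with $\gamma_i(x^k)\le2\delta$. Apply Lemma A.1 up to $k$, (11) to the next step, and $(\mathrm O_0)$ to the rest. The following two implications complete the induction.

*$(\mathrm O_{s-2})$ implies $(\mathrm P_s)$.* Let $J=[u,v]$ be a minimal subinterval of $I$ with $A(J,\delta)=S$. If $v-u\le1$, then $\operatorname{osc}(J)\le2\sqrt\delta$ by (11).

Otherwise, by minimality, some block satisfies $\gamma_i\le2\delta$ on $J$ only at $u$, and a different block does so only at $v$. Therefore $|A([u+1,v-1],\delta)|\le s-2$, and we apply $(\mathrm O_{s-2})$ there and (11) to the two end steps.

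In both cases $\operatorname{osc}(J)\lesssim\delta^{1/a_{s-2}}$. Lemma A.2 then gives $(\mathrm P_s)$.

*$(\mathrm O_{s-1})$ and $(\mathrm P_s)$ imply $(\mathrm O_s)$.* Choose $S\supseteq A(I,\delta)$ with $|S|=s$, and put

$$V:=\delta^{1/a_s},\qquad d:=V^{2a_{s-2}}.$$

By (7), $d\le\delta\le V^2$. Let $C$ be the constant in $(\mathrm P_s)$. Up to the last index of $I$ at which $\Delta_S(x^k)\le CV^2$, the oscillation is $\lesssim V$ by Lemma A.1. The next step contributes at most $2V$ by (11). It remains to treat the final subinterval $I'$, possibly all of $I$, on which $\Delta_S(x^k)>CV^2$.

Partition $I'$ according to the value of $\lfloor f(x^k)/d\rfloor$. Since $f(x^k)$ is nonincreasing, this produces $\lesssim\delta/d$ pieces, each a $d$-interval. Every piece $J$ has $A(J,d)\subseteq S$. Equality is impossible, because $(\mathrm P_s)$ would then give an index in $J$ with $\Delta_S\le Cd^{1/a_{s-2}}=CV^2$. Hence $\operatorname{osc}(J)\lesssim d^{1/a_{s-1}}$ by $(\mathrm O_{s-1})$.

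By (11) and Cauchy–Schwarz, the steps joining the pieces contribute a total of $\lesssim\sqrt{(\delta/d)\delta}=(\delta/d)\sqrt d$. Since $\sqrt d\le d^{1/a_{s-1}}$, identity (6) gives

$$\operatorname{osc}(I')\lesssim\frac\delta d\,d^{1/a_{s-1}}=V^{\,a_s-2a_{s-2}b_{s-1}/a_{s-1}}=V^{a_s-b_s}=V.\qquad\square$$

*Proof of Theorem 2.2(i).* Let $e_n$ be the error after $n$ epochs, so that $1\ge e_0\ge e_1\ge\cdots$. We may assume $e_N>0$.

Let $I$ be the interval of iterates spanned by epoch $n$, including both ends. By (3), each block satisfies $\gamma_i\le e_{n-1}-e_n$ somewhere in $I$. Thus $A(I,\delta)=[G]$ for every positive $\delta\ge e_{n-1}-e_n$. Since $a_{G-2}=1+q$, statement $(\mathrm P_G)$ gives

$$e_{n-1}-e_n\ge c\,e_n^{1+q}$$

for some $c\in(0,1]$ depending only on $G$. As $q\ge1$,

$$e_{n-1}^{-q}\le e_n^{-q}(1+ce_n^q)^{-1}\le e_n^{-q}-c/2.$$

Summing gives $e_N^{-q}\ge cN/2$. □

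## B Lower Bound Results

In this section, we prove Theorem 2.2(ii). We first prescribe the norms of the block gradients along a slow run, and then build a convex function that produces this run.

### B.1 Walks and Rounds

A *walk* is a sequence $m^0,\dots,m^T\in[0,\infty)^G$ in which each $m^t$ has exactly one zero entry, in position $i_t$, and $i_t\ne i_{t-1}$. The step from $m^{t-1}$ to $m^t$ is said to *update* block $i_t$. For a *stretch* $J=[u,v]$ with $u<v$, define

$$U(J):=\{i_{u+1},\dots,i_v\},\qquad\operatorname{len}(J):=\sum_{t=u+1}^v\|m^t-m^{t-1}\|,\qquad\operatorname{cost}(J):=\sum_{t=u+1}^v\|m^t-m^{t-1}\|^2.$$

Note that $|U(J)|\ge2$ when $v\ge u+2$. We write $m(U):=\sum_{i\in U}m_i$.

For a *level* $\theta\in(0,1]$, put $r_l(\theta):=\theta^{1/b_l}$. Then $r_1(\theta)=r_2(\theta)^2=\theta$, and (6) and (7) give

$$r_l(\theta)^2\le r_{l-1}(\theta)\le r_l(\theta),\qquad\theta\,r_{s-1}(\theta)=r_s(\theta)^{2(1+b_{s-2})}.\tag{12}$$

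For $|S|=s\ge2$, an *$(S,\theta)$-ladder* is a vector whose entries outside $S$ are positive and whose entries in $S$ are, in some order,

$$0,\ r_2(\theta)^2,\ \dots,\ r_s(\theta)^2.$$

**Lemma B.1** (Rounds). *Let $m$ be an $(S,\theta)$-ladder with $|S|=s\ge2$, and let $\tilde\theta\in[\theta/2,2\theta]\cap(0,1]$. Let $w$ be a positive vector within distance $r_{s-1}(\theta)$ of $(m_i)_{i\notin S}$. Then there is a walk from $m$ to an $(S,\tilde\theta)$-ladder whose entries outside $S$ equal $w$, with the following properties.*

*(a) It updates exactly the blocks in $S$. The entries outside $S$ stay on the segment from their initial value to $w$.*

*(b) Its length is $\lesssim r_{s-1}(\theta)$, and its cost is $\lesssim\theta\,r_{s-1}(\theta)$.*

*(c) For all $t$ and all $U\subseteq S$ with $|U|\ge2$, we have $m^t(U)\gtrsim r_{|U|}(\theta)^2$.*

*(d) For $2\le l\le G$, every initial or final stretch that updates at most $l$ blocks has length $\lesssim r_l(\theta)$.*

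*(e) Every stretch $J=[u,v]$ satisfies $\operatorname{len}(J)^2\lesssim m^u(U(J))$. If $v\ge u+2$, it also satisfies $\operatorname{len}(J)^2\lesssim m^v(U(J))$.*

We call such a walk a *round on $S$ of level $\theta$*.

*Proof.* We use induction on $s$. For $s=2$, move the two entries in $S$ along

$$(\theta,0)\to(0,\theta)\to(\tilde\theta,0),$$

and set the other entries to $w$ in the first step. Both steps have length $\lesssim\theta$, and the nonzero entry in $S$ is always at least $\theta/2$. Properties (a)–(e) follow.

For $s\ge3$, define

$$M:=r_s(\theta)^2,\qquad\theta':=M^{b_{s-2}},\qquad M':=r_{s-1}(\theta')^2.$$

By (7), $\theta\le\theta'\le1$. By (12),

$$r_{s-2}(\theta')=M,\qquad M'\le M\le r_{s-1}(\theta),\qquad\theta'M=\theta\,r_{s-1}(\theta).\tag{13}$$

Let $\theta_\nu:=\min(2^\nu\theta,\theta')$, and let $n$ be the least positive integer with $\theta_n=\theta'$. Let $i\in S$ carry the entry $M$. We concatenate smaller rounds, called subrounds, in four phases. Entries outside the set of a subround stay fixed unless stated otherwise.

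1. **Raise.** Run $n$ rounds on $S\setminus\{i\}$, taking its ladder through the levels $\theta_0,\theta_1,\dots,\theta_n$. Let $j\in S\setminus\{i\}$ be a block that now carries $M'$.

2. **Exchange.** If $s=3$, then $M'=M$ and we do nothing. If $s\ge4$, run $\lceil2M/r_{s-3}(\theta')\rceil$ rounds on $S\setminus\{i,j\}$ at constant level $\theta'$. Use them to move $(m_i,m_j)$ from $(M,M')$ to $(M',M)$ in equal increments. In both cases we end at an $(S\setminus\{j\},\theta')$-ladder with $m_j=M$.

3. **Lower.** Run $n$ rounds on $S\setminus\{j\}$, taking its ladder through the levels $\theta_n,\dots,\theta_0$.

4. **Travel.** Run $\lceil2r_{s-1}(\theta)/r_{s-2}(\theta)\rceil$ rounds on $S\setminus\{j\}$ of level $\theta$, the last of which ends at level $\tilde\theta$. Use them to move $m_j$ to $r_s(\tilde\theta)^2$ and the entries outside $S$ to $w$, in equal increments.

Since $b_s\ge2$, we have $r_s(\tilde\theta)^2\in[M/2,2M]$. The distance covered in Phase 4 is therefore at most $r_{s-1}(\theta)+M\le2r_{s-1}(\theta)$. The distance covered in Phase 2 is at most $2M$. All increments are thus permitted by the induction hypothesis. The walk has the required endpoint and satisfies (a).

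*Property (b).* Summing geometric series, Phases 1 and 3 have length $\lesssim r_{s-2}(\theta')=M$ and cost $\lesssim\theta'M$. The ratios inside the ceilings are at least $2$, so rounding changes them by a bounded factor. Hence Phase 2 also has length $\lesssim M$ and cost $\lesssim\theta'M$, while Phase 4 has length $\lesssim r_{s-1}(\theta)$ and cost $\lesssim\theta r_{s-1}(\theta)$. Now apply (13).

*Property (c).* Every subround has a level $\vartheta\in[\theta,\theta']$. During it, the entries of $S$ outside its own set are each at least $M'/2$, and their sum is at least $M/2$. Consequently,

$$m^t(S)\ge M/2,\qquad m^t(U)\gtrsim r_{|U|}(\vartheta)^2\quad\text{for }U\subsetneq S,\ |U|\ge2.\tag{14}$$

If $U$ lies in the set of the subround, the second bound is the induction hypothesis. Otherwise it follows from $M'\ge r_{|U|}(\vartheta)^2$. This proves (c).

*Property (d).* For $l\ge s-1$, use (b). The first and last subrounds have level $\theta$ and update $s-1$ blocks. For $l\le s-2$, the stretch therefore lies within one of them, and the induction hypothesis applies.

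*Property (e).* Stretches within one subround are covered by induction. For any other stretch $J$, we have $l:=|U(J)|\ge2$. If $l\ge s-1$, use (b) and (c).

Suppose $l\le s-2$. Then $J$ consists of a final stretch of one subround, possibly some intermediate subrounds, and an initial stretch of another. Intermediate subrounds can only belong to Phase 2, and they force $l=s-2$. Consecutive subrounds have levels within a factor $2$ of each other. All levels involved are thus within a factor $2$ of a single $\vartheta$, and we take $\vartheta=\theta'$ if there are intermediate subrounds.

The two end parts have length $\lesssim r_l(\vartheta)$ by (d) for the subrounds. The intermediate part, if present, has length $\lesssim M=r_l(\theta')$. Hence $\operatorname{len}(J)^2\lesssim r_l(\vartheta)^2$, and (14) at both ends of $J$ gives (e). □

### B.2 Construction of the Objective

We use the interpolation theorem of Taylor et al. [2017, Corollary 1], which Kamri et al. [2022] have built on to study cyclic BCD numerically. It states the following. Given finitely many triples $(x^u,g^u,F^u)$, there is a convex function with $L_0$-Lipschitz gradient that has value $F^u$ and gradient $g^u$ at each $x^u$ if and only if

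$$D_{uv}:=F^u-F^v-\langle g^v,x^u-x^v\rangle\ge\frac{\|g^u-g^v\|^2}{2L_0}\qquad\text{for all }u\ne v.\tag{15}$$

*Proof of Theorem 2.2(ii).* Put $\varepsilon:=N^{-1/q}$, and choose $\theta$ with $r_G(\theta)^2=\varepsilon$. Concatenate $N$ rounds on $[G]$ at constant level $\theta$ to obtain a walk $m^0,\dots,m^T$.

By (b) and (12), the total cost is $\lesssim N\varepsilon^{1+q}=\varepsilon$. By (c), $m^t([G])\gtrsim\varepsilon$. Each $m^t$ is within distance $\lesssim r_{G-1}(\theta)\le\sqrt\varepsilon$ of a ladder, so $\|m^t\|^2\lesssim\varepsilon$.

A stretch that does not update every block either lies in one round, or consists of a final and an initial stretch of two consecutive rounds. In the first case it satisfies (e). In the second case it satisfies the same bounds by (c) and (d).

*Points and gradients.* Let each block be $\mathbb R^{T+1}$, with orthonormal basis $\mathbf e_0,\dots,\mathbf e_T$. Start with $x_i^0=\mathbf e_0$ for all $i$. Obtain $x^t$ from $x^{t-1}$ by setting block $i_t$ to $\mathbf e_t$, and put

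$$g_i^t:=m_i^t\,x_i^t.$$

Since $m^t_{i_t}=0$, we have $\|g^t-g^{t-1}\|=\|m^t-m^{t-1}\|$. For $J=[u,v]$ and $U=U(J)$, it follows that

$$\|g^u-g^v\|\le\operatorname{len}(J),\qquad\langle g^u,x^u-x^v\rangle=m^u(U),\qquad\langle g^v,x^v-x^u\rangle=m^v(U).$$

There is therefore a constant $C\ge1$, depending only on $G$, such that

$$\operatorname{cost}([0,T])\le C\varepsilon,\qquad\|g^t\|^2\le C\varepsilon,\qquad m^t([G])\ge\varepsilon/C,\tag{16}$$

$$\|g^u-g^v\|^2+\operatorname{cost}(J)\le C\,m^u(U),\qquad\|g^u-g^v\|^2\le C\big(m^v(U)+\operatorname{cost}(J)\big).\tag{17}$$

For $U=[G]$, the bounds (17) follow from (16) after enlarging $C$. For $U\ne[G]$, they follow from (e) and $\operatorname{cost}(J)\le\operatorname{len}(J)^2$, together with $\|g^u-g^v\|^2=\operatorname{cost}(J)$ when $v=u+1$.

*Function values.* Let $c:=1/(4C^2)$ and

$$F^t:=c\big(\varepsilon+\operatorname{cost}([t,T])\big),$$

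where $\operatorname{cost}([T,T])=0$. Then $c\varepsilon\le F^t\le\varepsilon/(2C)$. Add the triple $(x^\star,g^\star,F^\star)=(0,0,0)$. For $u<v$, (16) and (17) give

$$\begin{aligned}
D_{uv}&=m^v(U)+c\operatorname{cost}(J),&D_{vu}&=m^u(U)-c\operatorname{cost}(J)\ge\tfrac12m^u(U),\\
D_{t\star}&=F^t\ge c\varepsilon,&D_{\star t}&=m^t([G])-F^t\ge\varepsilon/(2C).
\end{aligned}$$

Each of these is positive, and is at least $c/C$ times the corresponding squared gradient difference. Thus (15) holds strictly with $L_0:=C/c$.

*The function.* There are finitely many inequalities, so for some $\mu\in(0,1]$ they remain true for the perturbed triples

$$\big(x^u,\ g^u-\mu x^u,\ F^u-\tfrac\mu2\|x^u\|^2\big),\qquad u\in\{0,\dots,T,\star\}.$$

Let $h$ interpolate these triples, and define

$$f(x):=h(x)+\tfrac\mu2\|x\|^2+\tfrac12\big(\|x\|-\sqrt G\big)_+^2.$$

The last term is half the squared distance to a ball that contains all the data points. Hence $f$ is strongly convex, has $(L_0+2)$-Lipschitz gradient, and interpolates the original triples.

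The sum of the first two terms is convex with value and gradient zero at the origin, so it is nonnegative. Thus $f^\star=0$. Since $f(x^0)\le1/2$, the level set $K$ lies in the ball of radius $\sqrt G+1$.

*The run.* The points $x^{t-1}$ and $x^t$ differ only in block $i_t$, and $\nabla_{i_t}f(x^t)=0$. Therefore $x^0,\dots,x^T$ are the iterates of (2) with $\alpha^{t-1}_{i_t}=1$. Each round updates every block, so $x^T$ is reached after $N$ epochs. Its error is

$$f(x^T)-f^\star=c\,N^{-1/q}.$$

The Lipschitz constant and the diameter bound depend only on $G$. Rescaling the argument and the values of $f$ gives the claim for arbitrary $L$ and $R$. □
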